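\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb,latexsym}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ff}{\mathbb{F}_2}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\title[The number of states needed to reconstruct pedigrees]
{Reconstructing pedigrees of bounded depth: How many states does a
symmetric process need?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\begin{abstract}
  Suppose that the sites of a sequence evolve independently on a
  pedigree, under a Markov process with $q$ states that treats the two
  parents of an individual symmetrically. Thatte and Steel gave one such
  process, on two states, under which the pedigree cannot be recovered
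  from the extant individuals, and another, on the integers, under which
  it can. We ask how many states are needed, in the worst case, for
  pedigrees of a fixed depth $d\geq 3$ on $n$ extant individuals. If the
  sequences may be arbitrarily long, the answer has order $\sqrt{n}$, so
  no finite state space serves for all $n$. For $q$ between $2$ and a
  small multiple of $\sqrt n$, the largest family of pedigrees that the
  best process fails to separate has size $2^{\Theta(n/q)}$. For
  discrete generation pedigrees of depth two, a bounded number of states
  is enough. If $d\geq3$ and the sequence length must be polynomial in
  $n$, then the number of states needed lies between
  $n^{2^{d+1}-8-o(1)}$ and $O(n^{2^{d+1}-1})$.
\end{abstract}

\maketitle

\section{Introduction}

Genetic information is written in a small alphabet, while the populations
whose history it records can be very large. For evolutionary trees this
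causes no difficulty: under the usual Markov models, two states are
enough to recover a tree on any number of species. It is natural to hope
for something similar when the tree is replaced by a pedigree, the
directed graph that joins individuals to their children. A particular
model of inheritance may lose information, but perhaps some well chosen
model on a few states loses none.

Thatte and Steel \cite{ts} examined the two ends of this question. They
described a Markov process on two states under which many non-isomorphic
pedigrees give the same distribution on the extant individuals. They also
described a Markov process on the integers, in which each individual
receives a random label and remembers the labels of all its ancestors,
and under which the pedigree can be read off with high probability. Both
processes are {\em symmetric}: the state of a child depends on the states
of its parents, but not on which parent is the father. Autosomal
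inheritance has the same property when mutation and recombination do not
depend on sex. (The hidden Markov model of \cite{ts} is not a Markov
process on the pedigree, and we do not consider it.)

Later work has mostly concerned specific genetic models. Thatte
\cite{thatte-rm} obtained partial identifiability results under
recombination and mutation, and Kirkpatrick \cite{kirk} studied pedigrees
that have equal likelihoods under Mendelian inheritance. Kim, Mossel,
Ramnarayan and Turner \cite{kmrt} recovered most of a random pedigree
from short sequences, assuming a very large alphabet. The lower bounds we
know of that apply to every model come from counting pedigrees. With $n$
individuals in each of $d$ generations they show that about $(d/2)\log n$
DNA sites are necessary \cite{sh,ts}, and counting cannot give more than
about $d\log n$ \cite{thatte-comb}.

In this paper we consider all symmetric processes at once, with
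independent and identically distributed sites, and we ask that every
pedigree of depth $d$ on $n$ extant individuals be recovered. In
Section~\ref{sec-states} we show that, for each fixed $d\geq3$, this
requires a number of states of order exactly $\sqrt n$. Thus the negative
result of \cite{ts} has a counterpart for every finite state space. We
also find how much ambiguity remains when there are too few states, and
we show that, for discrete generations, depth three is the first depth at
which the phenomenon occurs. In Section~\ref{sec-length} we prove a lower
bound on the sequence length. It shows that reconstruction from
polynomially many sites requires far more than $\sqrt n$ states: a state
must have room for nearly $\log_2 n$ bits for each of all but seven of
the $2^{d+1}-1$ positions in an individual's family tree. In this sense
the idea of remembering a label for every ancestor is close to optimal.
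All the lower bounds concern the worst case, and say nothing about
typical pedigrees.

The building block of our examples is the parity gadget of Cai, F\"urer
and Immerman \cite{cfi}. A related construction, from the even and odd
vertices of a cube, was used by Thatte \cite{thatte-comb} to show that a
pedigree is not determined by its proper sub-pedigrees. Here we need the
distributions on the whole extant population to agree, and for this we
combine the gadget with the pigeonhole principle and an error-correcting
code. A similar question about the number of states, for partition
functions of undirected graphs, was raised by Markstr\"om \cite{mark}.

\section{Definitions and preliminaries}

A {\em pedigree on} $X$ is a finite acyclic directed graph, with arcs
directed from parents to children, in which $X$ is the set of childless
({\em extant}) vertices. Every vertex is either a {\em founder}, with no
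parents, or has two parents. It must be possible to assign sexes so that
the two parents of a vertex always have opposite sexes. As in \cite{ts},
an {\em isomorphism} fixes each element of $X$ and need not respect
sexes. We usually take $X=[n]=\{1,\ldots,n\}$.

The {\em depth} of a pedigree is the length of a longest directed path. A
pedigree of depth $d$ is {\em simple} if its vertices fall into
generations $X_0=X,X_1,\ldots,X_d$, where $X_d$ is the set of founders
and each vertex of $X_i$, $i<d$, has its parents in $X_{i+1}$. Let
$\cG(n,d)$ be the class of all pedigrees on $[n]$ of depth at most $d$.
Let $\cS(n,d)$ be the subclass of simple pedigrees of depth $d$ with $n$
vertices in every generation. For $d\geq3$ we prove the lower bounds for
$\cS(n,d)$ and the upper bounds for $\cG(n,d)$, so that each holds for
both classes.

For $Y\subseteq X$, let $A(Y)$ consist of $Y$ and all its ancestors, and
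let $\cP[Y]$ be the pedigree on $Y$ that $\cP$ induces on $A(Y)$. We
count a vertex among its own descendants. Throughout we write
\[
K=2^{d+1}-1,
\]
so that $|A(x)|\leq K$ for every extant vertex $x$ of a pedigree in
$\cG(n,d)$.

\subsection{Symmetric processes}

A {\em symmetric $q$-state process} consists of a distribution $\pi$ on a
set of $q$ states, and transition probabilities satisfying
$\kappa(c\,|\,a,b)=\kappa(c\,|\,b,a)$. The founders receive independent
states with distribution $\pi$. Each other vertex, once its parents have
received states $a$ and $b$, receives state $c$ with probability
$\kappa(c\,|\,a,b)$, independently of all previous choices. The {\em
distribution} of a pedigree is the joint distribution of the states on
$X$. Sequences of length $L$ are $L$ independent samples ({\em sites})
from it. The process is assumed to be known.

A process {\em identifies} a class of pedigrees on $X$ if non-isomorphic
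members have different distributions. For a finite class this means that
the pedigree can be recovered with high probability from sufficiently
long sequences.

Write $\cP\sim_q\cQ$ if $\cP$ and $\cQ$ have the same distribution under
every symmetric $q$-state process. This implies $\cP\sim_{q'}\cQ$ for
$q'\leq q$, and $\cP[Y]\sim_q\cQ[Y]$ for $Y\subseteq X$. The parameters
$(\pi,\kappa)$ range over a product of simplices, and `almost every'
refers to Lebesgue measure on this set.

\begin{lem}\label{lem-generic}
  Under almost every symmetric $q$-state process, any two pedigrees
  $\cP$ and $\cQ$ with the same distribution satisfy $\cP\sim_q\cQ$.
\end{lem}

\begin{proof}
  The probabilities are polynomials in the parameters. If
  $\cP\not\sim_q\cQ$, the two distributions therefore agree only on a
  null set. There are countably many pairs of pedigrees.
\end{proof}

A {\em colouring} of a pedigree is any map defined on its vertices. The
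{\em type} of a vertex is its colour together with the multiset of the
colours of its parents (empty for a founder). Colourings of $\cP$ and of
$\cQ$ {\em match} if they agree on $X$ and have the same number of
vertices of each type. The next lemma is a familiar argument from
homomorphism counting; compare \cite[Lemma 5.1]{mark}.

\begin{lem}\label{lem-match}
  If $\cP\sim_q\cQ$, then every colouring of $\cP$ with fewer than $q$
  colours is matched by a colouring of $\cQ$. In particular, if $\cP$
  has fewer than $q$ vertices then $\cP\cong\cQ$.
\end{lem}

\begin{proof}
  Use the colours $1,\ldots,q-1$ as states, together with a state $0$
  that is always passed to a child when either parent has it. For each
  type $\tau$, let the corresponding value of $\pi$ or $\kappa$ be a
  variable $t_\tau\in(0,1/q)$, and give the remaining probability to
  $0$. Every vertex has an extant descendant. So the probability of a
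  given pattern of colours on $X$ is the sum, over all colourings that
  extend the pattern, of $\prod_v t_{\mathrm{type}(v)}$. The polynomials
  for $\cP$ and $\cQ$ agree on an open set, and hence have the same
  monomials. For the last statement, give all vertices of $\cP$
  different colours.
\end{proof}

\subsection{A parity gadget}

A {\em pair} is an ordered pair $z=(z^0,z^1)$ of distinct females.
Different pairs may overlap. Given pairs $z_1,z_2,z_3$ and a {\em parity}
$\epsilon\in\ff$, the {\em link} $(z_1,z_2,z_3;\epsilon)$ is built as
follows.

\begin{enumerate}
\item For each of the four vectors $a\in\ff^3$ with
  $a_1+a_2+a_3=\epsilon$, add a male founder $m_a$.
\item For each such $a$ and each $i\in\{1,2,3\}$, add a child $c_{a,i}$
  of $m_a$ and $z_i^{a_i}$.
\item For each $i$ and each $t\in\ff$, add a child $p_{i,t}$ of the two
  vertices $c_{a,i}$ that have $a_i=t$.
\item For each $i$, add an extant child $x_i$ of $p_{i,0}$ and $p_{i,1}$.
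\end{enumerate}

For $\ell\geq3$, the {\em gadget} $\Gamma(z_1,\ldots,z_\ell;\epsilon)$ is
a chain of $\ell-2$ links. It is a single link if $\ell=3$. Otherwise we
add disjoint pairs $y_1,\ldots,y_{\ell-3}$ of new founders and take the
links
\[
(z_1,z_2,y_1;\epsilon),\quad (y_1,z_3,y_2;0),\quad\ldots,\quad
(y_{\ell-3},z_{\ell-1},z_\ell;0).
\]
We call the added vertices {\em private}. There are at most $6\ell$
private founders, and the next three generations have at most $12\ell$,
$6\ell$ and $3\ell$ vertices. The matings in steps (3) and (4) are
between disjoint couples, so sexes can be assigned.

Let $u$ be a list of $\ell$ ordered pairs of states. We write
$\nu_\epsilon(\cdot\,|\,u)$ for the distribution of the states of the
extant vertices of the gadget, given that $z_1,\ldots,z_\ell$ have the
states $u$.

\begin{lem}\label{lem-gadget}
  \begin{enumerate}
  \item[(i)] Reversing one of the pairs $z_i$ gives the gadget of the
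    opposite parity, up to renaming private vertices that are not extant.
  \item[(ii)] Under a symmetric process,
    $\nu_0(\cdot\,|\,u')=\nu_1(\cdot\,|\,u)$ whenever $u'$ is obtained by
    reversing one entry of $u$. In particular
    $\nu_0(\cdot\,|\,u)=\nu_1(\cdot\,|\,u)$ if some entry of $u$ consists
    of two equal states.
  \item[(iii)] Suppose that two pedigrees contain
    $\Gamma(z_1,\ldots,z_\ell;\epsilon)$ and
    $\Gamma(z_1,\ldots,z_\ell;\epsilon')$ respectively, with the same
    extant labels. Any isomorphism between them maps each set
    $\{z_i^0,z_i^1\}$ to itself, and the number of $i$ for which it
    reverses $z_i$ is $\epsilon+\epsilon'$ modulo $2$.
  \end{enumerate}
\end{lem}

\begin{proof}
  In a link, reversing $z_i$ has the same effect as adding $1$ to the
  $i$th coordinate of every $a$, and this changes the parity. In a chain,
  exchanging the names of the two members of $y_j$ therefore changes the
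  parities of two consecutive links. So only the sum of the parities
  matters, which proves (i). Part (ii) follows, since a symmetric process
  does not depend on the names of vertices or on the order of parents.

  For (iii), first consider one link. The isomorphism fixes $x_i$, and so
  preserves $\{p_{i,0},p_{i,1}\}$. Of the eight paths of length two that
  end in this set, two start at each member of $z_i$ and one starts at
  each male. Thus $\{z_i^0,z_i^1\}$ is preserved, and males go to males.
  Let $\eta_i=1$ if $z_i$ is reversed, and $\eta_i=0$ otherwise. Within
  $A(x_i)$ the only mate of $m_a$ is $z_i^{a_i}$. Hence $m_a$ is mapped
  to $m_{a+\eta}$, and $\epsilon'=\epsilon+\eta_1+\eta_2+\eta_3$. Now add
  these equations along the chain, noting that each $y_j$ occurs twice.
\end{proof}

Two routine operations will place our examples in $\cS(n,d)$.

{\em Stretching.} A {\em ladder} is a sequence of new couples in
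consecutive generations, both members of each couple being children of
the couple above. We may give a founder an ancestry of any depth by
making it a child of the lowest couple of its own ladder. Founders that
are given ladders of equal length still have independent and identically
distributed states. We may also move an extant vertex $x_i$ of a link
down by inserting a ladder between it and its parents $p_{i,0},p_{i,1}$.
Lemma~\ref{lem-gadget} and its proof remain valid if all private founders
are stretched equally and the extant vertices are moved down, since
$p_{i,0}$ and $p_{i,1}$ are the only ancestors of $x_i$ in their
generation.

{\em Padding.} Let $n\geq4$. A simple pedigree of depth $d$ with at most
$n/2$ vertices in each generation becomes a member of $\cS(n,d)$ on
adding a disjoint pedigree that depends only on the generation sizes.
Indeed, the numbers $n_i$ of missing vertices lie between $n/2$ and $n$.
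So there is a bipartite multigraph with $n_{i+1}$ vertices, $n_i$ edges
and no isolated vertex, and its edges prescribe the parents of the new
vertices in generation $i$.

\section{The number of states needed for reconstruction}
\label{sec-states}

\subsection{A negative result}

By Lemma~\ref{lem-gadget}, the parity of a gadget is invisible at any
site where the members of one of its pairs have the same state. We
arrange that this happens to most of the gadgets at every site, and that
the remaining gadgets reveal nothing.

\begin{thm}\label{thm-neg}
  Let $d\geq3$, $q\geq1$ and $n\geq1200q^2$. Then $\cS(n,d)$ contains at
  least $2^{n/(2400q)}$ mutually non-isomorphic pedigrees that have the
  same distribution under every symmetric $q$-state process.
\end{thm}

\begin{proof}
  Let $E$ be a $5q\times4q$ matrix over $\ff$ in which any $q$ rows are
  linearly independent. It exists by the Gilbert--Varshamov argument:
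  each new row must avoid the sums of fewer than $q$ earlier rows, and
  there are at most $\sum_{i\leq q}\binom{5q}{i}\leq(5e)^q<2^{4q}$ such
  sums.

  Take female founders $w_1,\ldots,w_{5q}$, and a pair $z_k$ of new
  founders for each non-zero column $k$ of $E$. For $b\in\ff^{5q}$,
  construct $\cP_b$ by attaching, for each $i\in[5q]$, a gadget
  $\Gamma_i$ of parity $b_i$ to the pairs
  \[
  (w_i,w_j)\quad(j\neq i),\qquad z_k\quad(E_{ik}=1).
  \]
  These are simple pedigrees of depth three on a common extant set.

  Consider an isomorphism from $\cP_b$ to $\cP_{b'}$. By
  Lemma~\ref{lem-gadget}(iii) it preserves every set $\{w_i,w_j\}$, and
  so fixes every $w_i$. If $\eta\in\ff^{4q}$ records which pairs $z_k$ it
  reverses, the same lemma gives $b+b'=E\eta$. So the $\cP_b$ fall into
  at least $2^{5q-4q}=2^q$ isomorphism classes.

  We claim that $\cP_b\sim_q\cP_{b'}$ for all $b$ and $b'$. Fix a process
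  and condition on the states of $w_1,\ldots,w_{5q}$. Let $J$ be the set
  of $i$ for which no other $w_j$ has the state of $w_i$. Then $|J|\leq
  q$, so the rows of $E$ indexed by $J$ are independent. Hence there is
  an $\eta$ for which $b''=b+E\eta$ agrees with $b'$ on $J$. By
  Lemma~\ref{lem-gadget}(i), reversing the pairs $z_k$ with $\eta_k=1$
  extends to an isomorphism from $\cP_b$ to $\cP_{b''}$ that fixes every
  $w_i$. These two pedigrees therefore have the same conditional
  distribution.

  To compare $\cP_{b''}$ with $\cP_{b'}$, condition also on the states of
  the $z_k$. The gadgets are now independent. For $i\in J$, the gadget
  $\Gamma_i$ has the same parity in both pedigrees. For $i\notin J$, its
  parity has no effect, by Lemma~\ref{lem-gadget}(ii). Averaging over the
  conditioned states proves the claim.

  Each of the $5q$ gadgets has fewer than $9q$ pairs. So $\cP_b$ has at
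  most $270q^2+13q$ founders, and at most $540q^2$ vertices in any
  generation. After all founders are stretched to depth $d$, every
  generation has at most $600q^2$ vertices. The claim still holds, as
  stretching amounts to a change of $\pi$. Take the disjoint union of
  $t=\lfloor n/(1200q^2)\rfloor$ such pedigrees, choosing $b$ separately
  for each, and pad it. We obtain at least $2^{qt}\geq2^{n/(2400q)}$
  isomorphism classes, all with the same distribution.
\end{proof}

\begin{rem}
  If the depth is unrestricted, one extant individual is enough to defeat
  all symmetric $q$-state processes. Let $1,\ldots,r$ be the extant
  vertices of $\cP_b$. Add a founder $v_0$ and, for $i\in[r]$, a child
  $v_i$ of $v_{i-1}$ and $i$. The longest paths ending at $v_0$, $i$ and
  $v_i$ have lengths $0$, $3$ and $i+3$. So an isomorphism that fixes
  $v_r$ fixes $1,\ldots,r$, whereas the distribution at $v_r$ does not
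  depend on $b$.
\end{rem}

\subsection{Positive results}

Lemmas~\ref{lem-generic} and~\ref{lem-match} show that $Kn+1$ states
suffice to identify $\cG(n,d)$. We now show that, for fixed $d$, both
estimates in Theorem~\ref{thm-neg} have the right order.

\begin{thm}\label{thm-pos}
  For every $d\geq1$ there is a constant $C_d$ such that the following
  hold for all $n\geq1$, all $q\geq2$, and almost every symmetric
  $q$-state process.
  \begin{enumerate}
  \item[(i)] If $q\geq C_d\sqrt n$, then the process identifies
    $\cG(n,d)$.
  \item[(ii)] At most $2^{C_dn/q}$ mutually non-isomorphic members of
    $\cG(n,d)$ have any one distribution.
  \end{enumerate}
\end{thm}

\begin{cor}
  For fixed $d\geq3$, the least number of states of a symmetric process
  that identifies $\cS(n,d)$ is $\Theta(\sqrt n)$. The same is true for
  $\cG(n,d)$.
\end{cor}

The plan is to cut the pedigree into $n$ small blocks, and to let each
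colour carry a bounded description of a block together with just one
large number.

The {\em owner} $o(v)$ of a vertex $v$ is its least extant descendant,
and the {\em block} $B_x$ is the set of vertices owned by $x$. Thus
$x\in B_x\subseteq A(x)$, and $A([x])=B_1\cup\cdots\cup B_x$. Owners do
not decrease along an arc, so every vertex of $B_x$ has a directed path
to $x$ inside $B_x$. For $y<x$, let $e(y,x)$ be the number of arcs from
$B_y$ to $B_x$, and put
\[
N(x)=\{y<x: e(y,x)>0\}.
\]
Every member of $N(x)$ owns a vertex of $A(x)\setminus\{x\}$, so
$|N(x)|<K$ for a pedigree in $\cG(n,d)$.

\begin{lem}\label{lem-blocks}
  If $\cP\sim_4\cQ$, then the numbers $|B_x|$ and $e(y,x)$ are the same
  in $\cP$ and $\cQ$.
\end{lem}

\begin{proof}
  Fix $0\leq y\leq x\leq n$. In each pedigree give colour $1$ to
  $A([y])$, colour $2$ to $A([x])\setminus A([y])$, and colour $3$ to the
  other vertices. Call these colourings $c_\cP$ and $c_\cQ$. Among the
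  colourings with these values on $X$ in which no parent has a larger
  colour than its child, they are the largest at every vertex.

  Let $\phi$ be a colouring of $\cQ$ that matches $c_\cP$. Then
  $\phi\leq c_\cQ$, and summing over vertices gives
  $\sum c_\cP=\sum\phi\leq\sum c_\cQ$. Exchanging the roles of $\cP$ and
  $\cQ$ shows that equality holds, so $\phi=c_\cQ$. The two pedigrees
  therefore agree on $|A([y])|$, and on the number
  \[
  f(y,x)=\sum_{y'\leq y,\ x'>x}e(y',x')
  \]
  of arcs from colour $1$ to colour $3$. Finally, for $1\leq y<x$,
  \[
  e(y,x)=f(y,x-1)-f(y,x)-f(y-1,x-1)+f(y-1,x).\qedhere
  \]
\end{proof}

Call a map $\gamma:X\to[s]$ {\em admissible} if $\gamma(y)\neq\gamma(x)$
whenever $y\in N(x)$. Call $x$ {\em bad} if $\gamma$ is not one-to-one on
$N(x)$. Put $M=K^{5K+2}$.

\begin{prop}\label{prop-main}
  Suppose that $\cP\in\cG(n,d)$ has an admissible map $\gamma:X\to[s]$
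  with $t$ bad vertices, and that $q>Ms$. Then the pedigrees $\cQ$ with
  $\cP\sim_q\cQ$ lie in at most $K^{2Kt}$ isomorphism classes.
\end{prop}

\begin{proof}
  Name the vertices of each block $B_x$ of $\cP$ as
  $(x,1),\ldots,(x,|B_x|)$, with $(x,1)=x$. Give each arc, from $(y,j)$
  to $(x,i)$ say, a {\em tag} $(r,j)$. Here the {\em rank} $r$ is $0$ if
  $y=x$, and otherwise $\gamma(y)$ is the $r$th smallest element of the
  set $\gamma(N(x))$. Let $D_x$ be the list that gives, for each $i$, the
  multiset of tags on the arcs into $(x,i)$. There are at most $K^{5K+1}$
  possible lists. So the colouring
  \[
  c(x,i)=(\gamma(x),D_x,i)
  \]
  has at most $Ms$ colours. We call the first coordinate of a colour its
  {\em value}.

  Suppose that $\cP\sim_q\cQ$, and let $\phi$ be a colouring of $\cQ$
  that matches $c$. Choose a type-preserving bijection between the
  vertices of the two pedigrees. Extend it to their incoming arcs so that
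  the colours of tails are preserved, and use it to copy the tags to
  $\cQ$. Then $\cQ$ inherits the following properties.
  \begin{enumerate}
  \item[(a)] The arcs into a vertex of colour $(g,D,i)$ carry the tags
    that $D$ lists for $i$.
  \item[(b)] If such an arc has tag $(0,j)$, its tail has colour
    $(g,D,j)$. If it has tag $(r,j)$ with $r>0$, its tail has third
    coordinate $j$ and a value other than $g$.
  \item[(c)] The sum, over all arcs, of the rank multiplied by the value
    of the tail is the same as in $\cP$.
  \end{enumerate}

  Let $B'_x$ denote the blocks of $\cQ$. We show by induction on $x$ that
  $\phi$ maps $B'_x$ bijectively onto $c(B_x)$. We have $\phi(x)=c(x,1)$.
  Suppose that $v\in B'_x$ has colour $c(x,i)$, and that $(x,j)$ is a
  parent of $(x,i)$ in $\cP$. By (a) and (b), $v$ has a parent $u$ of
  colour $c(x,j)$. By Lemma~\ref{lem-blocks}, $u$ lies in $B'_x$ or in
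  some $B'_y$ with $y\in N(x)$. In the second case its value would be
  $\gamma(y)\neq\gamma(x)$, by induction. So $u\in B'_x$. Since every
  vertex of $B_x$ has a path to $x$ inside $B_x$, all the colours in
  $c(B_x)$ occur on $B'_x$. As $|B'_x|=|B_x|$, the induction is complete.

  We may now give the name $(x,i)$ also to the vertex of $B'_x$ with
  colour $c(x,i)$. By (b), an arc of $\cQ$ into $(x,i)$ with tag $(0,j)$
  comes from $(x,j)$. An arc with tag $(r,j)$, $r>0$, comes from $(y,j)$
  for some $y\in N(x)$. It remains to determine $y$.

  Fix $x$, and consider the arcs that enter its block from other blocks.
  The multiset of their ranks is the same in both pedigrees, by (a). So
  is the multiset of the values of their tails, by
  Lemma~\ref{lem-blocks}. In $\cP$, ranks and values are paired in
  increasing order. Any pairing that gives a different multiset of (rank,
  value) pairs contains two pairs $(r,g)$ and $(r',g')$ with $r<r'$ and
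  $g>g'$. Exchanging $g$ and $g'$ then strictly increases the sum of
  products. Hence the contribution of $x$ to the sum in (c) is at most as
  large in $\cQ$ as in $\cP$. Equality holds only if every arc of rank
  $r>0$ has a tail whose value is the $r$th smallest in $\gamma(N(x))$.

  By (c), equality holds for every $x$. If $x$ is not bad, the value
  determines $y$, and each $(x,i)$ has the same parents in $\cQ$ as in
  $\cP$. At most $2Kt$ arcs enter the blocks of bad vertices, and each
  has fewer than $K$ possible tails.
\end{proof}

The {\em conflict graph} of $\cP$ is the graph on $X$ obtained by making
each set $\{x\}\cup N(x)$ a clique. A proper colouring of this graph is
an admissible map with no bad vertices.

\begin{proof}[Proof of Theorem~\ref{thm-pos}]
  By Lemma~\ref{lem-generic}, it is enough to bound the number of
  isomorphism classes of pedigrees $\cQ\sim_q\cP$, for $\cP\in\cG(n,d)$.

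  The conflict graph has at most $nK^2/2$ edges, and a graph of chromatic
  number $s$ has at least $\binom s2$ edges. So there is a proper
  colouring with $s\leq1+K\sqrt n$ colours. Proposition~\ref{prop-main},
  with $t=0$, gives (i).

  For (ii), suppose first that $q>2KM$. Put $s=\lfloor(q-1)/M\rfloor$, so
  that $s\geq2K$ and $s\geq q/(2M)$. For $x=1,\ldots,n$ in turn, choose
  $\gamma(x)$ uniformly from $[s]\setminus\gamma(N(x))$. Two given
  vertices receive the same value with probability at most
  $1/(s-K)\leq2/s$. The expected number of bad vertices is thus at most
  $nK^2/s\leq2MK^2n/q$, and Proposition~\ref{prop-main} applies.

  If $2\leq q\leq2KM$, it is enough to prove the bound $K^{2Kn}$. Apply
  Lemma~\ref{lem-match} to $\cP[Y]$ with one colour. This shows that
  $|A(Y)|$ is the same in $\cP$ and $\cQ$ for every $Y\subseteq X$. By
  inclusion--exclusion, so is the number of vertices with any given set
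  of extant descendants. We may therefore assume that the two pedigrees
  have the same vertex set and the same sets $A(x)$. There are at most
  $Kn$ vertices $v$. The parents of $v$ lie in $A(o(v))$, and so can be
  chosen in at most $K^2$ ways.
\end{proof}

\subsection{Pedigrees of depth two}

The gadget uses three generations to express an equation in three
variables. Two generations can express only equations in two variables,
and the answer changes.

\begin{thm}\label{thm-two}
  There is an absolute constant $q_0$ such that, for $q\geq q_0$ and
  every $n$, almost every symmetric $q$-state process identifies the
  simple pedigrees of depth two on $[n]$.
\end{thm}

\begin{proof}
  Here $K=7$, and we take $q_0=1429M+1$. Suppose that $\cP\sim_q\cQ$ are
  simple of depth two and are not isomorphic. We shall find a set $Y$
  such that $\cP[Y]\not\cong\cQ[Y]$ and the conflict graph of $\cP[Y]$
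  has chromatic number at most $1429$. This contradicts
  Proposition~\ref{prop-main}.

  {\em Step 1: a system of equations.} For $u,v\in X_1$, let
  $\rho(u,v)=3$ if $u=v$, and otherwise let $\rho(u,v)$ be the number of
  their common parents. In each pedigree list the parents of $x\in X$ as
  $x^0,x^1$, and let $R_{xy}$ be the $2\times2$ matrix with entries
  $\rho(x^i,y^j)$.

  For $\beta\in\ff^X$, consider the rule that sends $x^i$ in $\cP$ to
  $x^{i+\beta_x}$ in $\cQ$. It extends to an isomorphism if and only if
  it preserves all the matrices $R_{xy}$. Necessity is clear. For
  sufficiency, the entries equal to $3$ show that the rule is a
  well-defined bijection on $X_1$. Pairwise intersecting edges of a
  bipartite graph have a common vertex. So the number of parents common
  to a set of two or more vertices of $X_1$ is the least value of $\rho$
  on that set. By inclusion--exclusion, the number of founders with any
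  given set of children is preserved. (This is the bipartite case of
  Whitney's theorem on line graphs \cite{whit}.)

  By Lemma~\ref{lem-match}, $\cP[\{x,y\}]\cong\cQ[\{x,y\}]$ for all $x$
  and $y$. So $R_{xx}$ is always preserved, and for $x\neq y$ the choices
  of $(\beta_x,\beta_y)$ that preserve $R_{xy}$ form a coset of a
  subgroup of $\ff^2$. The coset is all of $\ff^2$ exactly when $R_{xy}$
  is constant. Otherwise it is defined by prescribing $\beta_x+\beta_y$,
  or by prescribing one or both of $\beta_x$ and $\beta_y$. Set
  $\beta_0=0$, and regard each of these equations as an edge of a
  multigraph on $X\cup\{0\}$. Call $x$ {\em anchored} if it is joined
  to $0$.

  {\em Step 2: a contradictory cycle.} The system has no solution, so
  some cycle has right-hand sides that sum to $1$. Choose such a cycle
  with as few vertices of $X$ as possible. Each of its edges comes from a
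  matrix $R_{xy}$; let $Y$ be the union of the corresponding sets
  $\{x,y\}$. Then $\cP[Y]\not\cong\cQ[Y]$, and at most two members of $Y$
  are off the cycle.

  The cycle has at most two anchored vertices, and no chord joins two
  unanchored vertices. For otherwise it would be a sum, modulo $2$, of
  two or three cycles that each have fewer vertices of $X$. Consequently
  $R_{xy}$ is constant whenever $x,y\in X$ are distinct, unanchored and
  non-consecutive vertices of the cycle. Let $Z$ be the set of vertices
  of $X$ on the cycle that are neither anchored nor next to an anchored
  vertex. If the cycle has length less than four, let $Z$ be empty
  instead. In either case $|Y\setminus Z|\leq8$.

  {\em Step 3: most ancestors have few descendants.} We work in $\cP$.
  Let $x\in Z$. We first show that $x^0$ and $x^1$ are not full siblings.
  If $y$ is next to $x$ on the cycle, then $R_{xy}$ prescribes
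  $\beta_x+\beta_y$ only. So its diagonal entries have one value and its
  other two entries have another, and $\rho(x^0,y^j)\neq\rho(x^1,y^j)$
  for both $j$. If $x^0$ and $x^1$ were full siblings, this would force
  $\{y^0,y^1\}=\{x^0,x^1\}$. The two neighbours of $x$ would then have
  the same parents, and hence a non-constant matrix, contrary to Step 2.

  Now let $a$ be a parent of just one of $x^0$ and $x^1$, say of $x^0$.
  Suppose that $y\in Z$ is neither $x$ nor next to $x$, and that $y$ has
  a parent $u$ who is a child of $a$. As $R_{xy}$ is constant, $u$ shares
  a parent with $x^1$. So the parents of $u$ are $a$ and the parent of
  $x^1$ whose sex is opposite to that of $a$. If $y$ and $y'$ are two
  such vertices, $R_{yy'}$ therefore has an entry that is at least $2$.
  It is not constant, since the parents of $y$ are not full siblings.
  Thus $y$ and $y'$ are consecutive, and there are at most two such
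  vertices. It follows that $a$ has at most $5$ descendants in $Z$, and
  at most $13$ in $Y$.

  Each of $x^0$ and $x^1$ has a parent of this kind. So for $x\in Z$, all
  but at most one of the vertices of $A(x)$ have at most $13$ descendants
  in $Y$.

  {\em Step 4: colouring.} Take owners in $\cP[Y]$. Each edge of its
  conflict graph has the form $\{o(u),o(v)\}$, with $u,v\in A(x)$ for
  some $x\in Y$. If $x\in Z$, we may assume that $u$ has at most $13$
  descendants in $Y$, and we direct the edge away from $o(u)$. At most
  $7\cdot13\cdot6=546$ edges are directed away from any one vertex in
  this way. The vertices $x\notin Z$ contribute at most $8\cdot21=168$
  further edges, which we direct arbitrarily. All out-degrees are at most
  $714$. So every subgraph has a vertex of degree at most $1428$, and the
  chromatic number is at most $1429$.
\end{proof}

\section{The sequence length needed for reconstruction}
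\label{sec-length}

Theorem~\ref{thm-pos} says that certain distributions are different, but
not that they are far apart. We now show that, for any symmetric process,
some of them are extremely close unless the number of states is much
larger than $\sqrt n$. Recall that $K=2^{d+1}-1$.

\begin{thm}\label{thm-length}
  Let $d\geq3$ and $n\geq2^{d+5}$.
  \begin{enumerate}
  \item[(i)] Suppose that, under a symmetric $q$-state process, some
    method recovers each member of $\cS(n,d)$ up to isomorphism from $L$
    sites, with probability at least $2/3$. Then
    \[
    L\geq\frac13\exp\left(\frac{n}{2^{d+4}\,q^{1/(K-7)}}\right).
    \]
  \item[(ii)] There is a symmetric process with at most $(4K^4n)^K$
    states under which each member of $\cG(n,d)$ can be recovered up to
    isomorphism from $\lceil8\ln(6n)\rceil$ sites, with probability at
    least $2/3$.
  \end{enumerate}
\end{thm}

\begin{cor}
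  For fixed $d\geq3$, a symmetric process under which $\cS(n,d)$ can be
  reconstructed from polynomially many sites, or even from
  $\exp(n^{o(1)})$ sites, has at least $n^{K-7-o(1)}$ states. With
  $O(n^K)$ states, $O(\log n)$ sites suffice.
\end{cor}

\subsection{A negative result}

In Theorem~\ref{thm-neg} the members of a pair were confused because they
had equal states. Here they will be confused because the only individual
who could tell them apart has too many ancestors to remember. We need an
inequality similar to that of Bretagnolle and Huber \cite{bh}. Entropy
$H$, mutual information $I$ and relative entropy $D$ are taken with
natural logarithms.

\begin{lem}\label{lem-overlap}
  For distributions $\alpha$ and $\beta$ on a finite set,
  \[
  \sum_{a,b}\min\{\alpha(a)\beta(b),\,\alpha(b)\beta(a)\}
  \geq\frac2e\,e^{-D(\alpha\|\beta)}.
  \]
\end{lem}

\begin{proof}
  We may assume that $D(\alpha\|\beta)$ is finite, and discard the points
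  where $\beta$ vanishes. Divide $[0,1]$ into intervals of lengths
  $\beta(a)$, in decreasing order of $\alpha(a)/\beta(a)$, and let $f$
  equal this ratio on the interval of $a$. Then $f$ is a non-increasing
  probability density. If its mean is $\lambda$, the left-hand side is
  \[
  \int_0^1\!\!\int_0^1 f(\max\{t,t'\})\,dt\,dt'=2\lambda.
  \]
  The function $g(t)=\lambda^{-1}e^{-t/\lambda}$ has integral less than
  $1$ on $[0,1]$. By Gibbs' inequality,
  $D(\alpha\|\beta)=\int f\ln f\geq\int f\ln g=-\ln\lambda-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-length}(i)]
  Let $\mathcal T$ be the complete binary pedigree of depth $d$ on one
  extant vertex $y$. Write $U_v$ for the state of $v$, and $V_v$ for the
  list of the states of its parents (empty for a founder). List the $K-7$
  vertices in generations $3,\ldots,d$ so that parents precede their
  children, and let $U_{<v}$ denote the states of the vertices before
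  $v$. Since $U_{<v}$ includes $V_v$, and
  $H(U_v\,|\,U_{<v})=H(U_v\,|\,V_v)$, the chain rule gives
  \[
  \ln q\geq H(U_y)\geq\sum_v I(U_v;U_y\,|\,U_{<v})
  \geq\sum_v I(U_v;U_y\,|\,V_v).
  \]
  Fix a vertex $v$ in the list with
  $I(U_v;U_y\,|\,V_v)\leq(\ln q)/(K-7)$.

  Add a new vertex $v'$ with the same parents as $v$; it is a founder if
  $v$ is. Put $W=(V_v,U_y)$. Given $W=w$, the states $U_v$ and $U_{v'}$
  are independent, with distributions $\alpha_w$ and $\beta_w$ say. Here
  $\beta_w$ is also the distribution of $U_v$ given $V_v$ alone, so the
  mean of $D(\alpha_W\|\beta_W)$ is $I(U_v;U_y\,|\,V_v)$. Let $\mu$ be
  the distribution of $(U_v,U_{v'},W)$, and put
  \[
  \mu_1(a,b,w)=\min\{\mu(a,b,w),\,\mu(b,a,w)\},\qquad\mu_2=\mu-\mu_1.
  \]
  By Lemma~\ref{lem-overlap} and Jensen's inequality, the total mass
  $\theta$ of $\mu_1$ satisfies $\theta\geq\frac12q^{-1/(K-7)}$.

  Let $\ell=\lfloor n/(6\cdot2^d)\rfloor$, so that $\ell\geq5$ and
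  $\ell\geq n/2^{d+3}$. Take $\ell$ disjoint copies of $\mathcal T$ with
  its added vertex. Assign sexes so that the copies $v_i$ and $v_i'$ are
  female, and attach a gadget of parity $\epsilon$ to the pairs
  $(v_i,v'_i)$. Stretch the gadget so that its founders lie in generation
  $d$ and its extant vertices in generation $0$. Every generation now has
  at most $(2^d+13)\ell\leq n/2$ vertices, and padding gives a pedigree
  $\cQ_\epsilon\in\cS(n,d)$.

  An isomorphism from $\cQ_0$ to $\cQ_1$ could not reverse any pair
  $(v_i,v_i')$, because $v_i$ is an ancestor of the extant vertex $y_i$
  and $v'_i$ is not. By Lemma~\ref{lem-gadget}(iii), the two pedigrees
  are not isomorphic.

  We compare their distributions as in the XOR lemma for statistical
  distance \cite{sv}. The joint distribution of $W_1,\ldots,W_\ell$ and
  the extant states of the gadget is
  \[
  \sum_{u}\nu_\epsilon(\cdot\,|\,u)
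  \prod_{i=1}^{\ell}(\mu_1+\mu_2)(u_i,w_i),
  \]
  where each $u_i$ ranges over ordered pairs of states. Expand the
  product. A term that has $\mu_1$ in position $i$ is unchanged when
  $u_i$ is reversed. By Lemma~\ref{lem-gadget}(ii), it makes the same
  contribution for both values of $\epsilon$. The one remaining term has
  mass $(1-\theta)^\ell$. The padding is independent of all this, and is
  the same in both pedigrees. So for $L$ sites the total variation
  distance between $\cQ_0$ and $\cQ_1$ is at most $Le^{-\theta\ell}$. A
  method that is correct with probability at least $2/3$ on both requires
  this distance to be at least $1/3$. Hence
  $L\geq\frac13e^{\theta\ell}$, as claimed.
\end{proof}

\subsection{A stochastic process that nearly attains the bound}

The process is essentially that of \cite[Example 2]{ts}. There, all the
labels are required to be distinct, which needs a number of labels
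quadratic in the size of the pedigree. With a few more sites, a linear
number is enough.

\begin{proof}[Proof of Theorem~\ref{thm-length}(ii)]
  Let $s=3K^4n$. Each vertex draws an independent uniform label from
  $[s]$. Its state is the unordered rooted tree that has this label at
  the root and the states of its parents as subtrees, cut off at height
  $d$. This is a symmetric process with at most $(s+1)^K$ states. In a
  member of $\cG(n,d)$ nothing is cut off.

  Let $\Omega(x)$ be the set of owners of the vertices in $A(x)$. Then
  $y\in\Omega(x)$ if and only if
  $|A(x)\cap A([y])|>|A(x)\cap A([y-1])|$. At one site, count the labels
  that occur both in the state of $x$ and in the state of at least one of
  $1,\ldots,y$. This gives $|A(x)\cap A([y])|$ for all $y$, unless a
  vertex of $A(x)$ has the same label as some other vertex. The latter
  event has probability at most $K^2n/s\leq1/4$. By Hoeffding's
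  inequality, a majority vote over $L=\lceil8\ln(6n)\rceil$ sites finds
  all the sets $\Omega(x)$, except with probability at most
  $ne^{-L/8}\leq1/6$.

  Now use only the first site. Except with probability at most
  $nK^4/(2s)=1/6$, the labels on $\bigcup_{y\in\Omega(x)}B_y$ are
  distinct for each $x$. Assume this, and suppose that the sub-pedigree
  on $[x-1]$ has been constructed together with its labels. We obtain
  $\cP[\{x\}]$ from the state of $x$ by identifying nodes with equal
  labels. A vertex of $\cP[\{x\}]$ has already been constructed exactly
  when its label occurs in a block $B_y$ with
  $y\in\Omega(x)\setminus\{x\}$, and it is then the only vertex of these
  blocks with that label. The other vertices form $B_x$. This gives the
  sub-pedigree on $[x]$, and eventually $\cP$.
\end{proof}

\begin{rem}
  Symmetry cannot be dropped from Theorem~\ref{thm-neg} or
  Theorem~\ref{thm-length}(i). Suppose that the trees above record which
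  subtree is the father's, and take $s=2$. Each extant individual and
  each word in `father' and `mother' then name a fixed ancestor, whose
  label is visible at every site. With high probability, $O(\log(Kn))$
  sites show which names refer to the same ancestor, and at most $3^K$
  states are used. This reflects the theorem of Steel and Hein \cite{sh}
  that a pedigree with known sexes is determined by its sub-pedigrees on
  pairs of extant individuals.
\end{rem}

\begin{rem}
  Our constant $C_d$ in Theorem~\ref{thm-pos} is doubly exponential in
  $d$, while the constants in Theorem~\ref{thm-neg} do not depend on $d$.
  We do not know whether $O(\sqrt N)$ states suffice for all pedigrees
  with $N$ vertices, regardless of depth. The exact exponent in
  Theorem~\ref{thm-length}, between $K-7$ and $K$, is also left open.
\end{rem}

\subsection{Example}

We end with a small instance of the idea behind Theorem~\ref{thm-neg}.
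Take three female founders $w_1,w_2,w_3$, and attach one link to the
pairs $(w_1,w_2)$, $(w_2,w_3)$ and $(w_3,w_1)$. The two parities give two
pedigrees of depth three, each with $28$ vertices. Each row below
describes a male founder, and column $x_i$ gives his mate among the
ancestors of $x_i$.

\vspace{0.1in}
\begin{center}
  \begin{tabular}{c|c|c|c}
    $\epsilon=0$ & $x_1$ & $x_2$ & $x_3$ \\ \hline
    $m_{000}$ & $w_1$ & $w_2$ & $w_3$ \\
    $m_{011}$ & $w_1$ & $w_3$ & $w_1$ \\
    $m_{101}$ & $w_2$ & $w_2$ & $w_1$ \\
    $m_{110}$ & $w_2$ & $w_3$ & $w_3$
  \end{tabular}
  \qquad
  \begin{tabular}{c|c|c|c}
    $\epsilon=1$ & $x_1$ & $x_2$ & $x_3$ \\ \hline
    $m_{100}$ & $w_2$ & $w_2$ & $w_3$ \\
    $m_{111}$ & $w_2$ & $w_3$ & $w_1$ \\
    $m_{001}$ & $w_1$ & $w_2$ & $w_1$ \\
    $m_{010}$ & $w_1$ & $w_3$ & $w_3$
  \end{tabular}
\end{center}
\vspace{0.1in}

The three females have different sets of extant descendants, so an
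isomorphism would have to fix each of them. The row $(w_1,w_2,w_3)$
occurs only on the left, and so there is no isomorphism. However, if
$w_1$ and $w_2$ are replaced by a common symbol, the two tables become
identical. The same holds, after reordering rows, for any two of the
females. With only two states, some two of the females agree at every
site. The pedigrees therefore have the same distribution under the
two-state model of \cite{ts}, and under every other symmetric two-state
process as well.

\end{document}
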